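\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pre}{\widetilde{\gamma}}
\newcommand{\bias}{\mathcal{B}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\own}{own}

\title{Sharp Analysis of Domain Shift for Flow Matching\\ in a Lossy Latent Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
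\maketitle

\begin{abstract}
Latent flow matching encodes the target data with a frozen autoencoder, learns the encoded distribution, and decodes. Its known guarantee is linear in the Wasserstein-2 domain shift $\eta$ between the pre-training and target distributions, with a slope given by the Lipschitz constants of the autoencoder. We ask how the best autoencoder depends on $\eta$ when the latent dimension $d$ is smaller than the dimension $D$ of the data. We prove that every continuous encoder, with any decoder, has worst-case bias at least of order $\eta^{\alpha}$, where
\[
\alpha=\frac{\lceil d/2\rceil+2d/D}{\lceil d/2\rceil+2}<1 .
\]
When the compression ratio $D/d$ is an integer and $d\neq 3$, we construct Lipschitz transformer autoencoders that attain this order up to logarithmic factors. Continuity is the cause of the bias: a discontinuous encoder with two hardmax attention layers makes it arbitrarily small for all targets at once.
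\end{abstract}

\section{Introduction}

Large generative models are usually trained in two stages. An autoencoder is fitted once to a broad dataset and frozen. A diffusion or flow model is then fitted to the encoded samples of the distribution of interest \citep{rombach,lipman}. The two stages see different data, and the autoencoder is typically lossy, in the sense that its latent space has fewer dimensions than the data.

The second stage now has a detailed theory, which includes sampling rates \citep{stephanovitch}, generalization bounds \citep{chakraborty}, and the effect of Wasserstein perturbations on score estimation \citep{luo}. \citet{jiao} analyzed both stages together, with transformer networks throughout. For a Lipschitz encoder $E$ and a Lipschitz decoder $G$, their argument bounds the large-sample error by
\begin{align}\label{eq:linear}
\sqrt{\text{reconstruction loss}}+\bigl(1+\Lip(E)\Lip(G)\bigr)\cdot\text{domain shift}.
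\end{align}
For a lossy autoencoder the two terms compete, because the loss can be made small only by increasing the Lipschitz constants. The bound does not tell us whether the error itself has this trade-off.

The limits of continuous dimension reduction have been studied since \citet{shannon}, who traced the threshold effect in analog coding to topology. \citet{batson} described topological obstructions for autoencoders. \citet{ks24,ks25} showed that the mean reconstruction error on a compact $d$-manifold can nevertheless be made arbitrarily small, and that the uniform error is bounded below on manifolds of higher dimension. \citet{cohen} studied uniform reconstruction under Lipschitz constraints, and \citet{lui} bounded the retrieval quality of continuous dimension reduction. These results concern the recovery of individual points. They give no lower bound for a generative model, which may move every point and still produce the right distribution. The closest result on distributions is due to \citet{carlier}. They proved that the push-forward by a fixed optimal transport map is $1/3$-H\"older in $W_2$ at a measure with bounded density, and that this exponent is tight. Their problem has no bottleneck, and their map is given rather than designed.

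In this paper, we optimize over the autoencoder and ask how much generation error a domain shift of size $\eta$ must cause. We are not aware of an earlier treatment of this question. The answer is a power of $\eta$ that depends on half of the latent dimension and on the compression ratio.

\subsection{Our main contributions}
Throughout, the pre-training distribution has a density on $[0,1]^D$ bounded above and below, and $d<D$.
\begin{itemize}
\item We prove that every continuous encoder has worst-case bias at least of order $\eta^\alpha$, for any measurable decoder and without any bound on Lipschitz constants (Theorem~\ref{thm:lower}). Since $\alpha<1$, fitting the latent flow to unlimited target data can be polynomially worse than ignoring the target data.
\item We construct Lipschitz transformer autoencoders with arbitrarily small reconstruction loss and worst-case bias $\Ot(\eta^\alpha)$, when $D/d$ is an integer and $d\ne3$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:transformer}). This also determines the best trade-off between the two terms of any bound of the form \eqref{eq:linear} (Theorem~\ref{thm:main}). For the other pairs $(d,D)$ our two exponents differ, by an amount given in Remark~\ref{rem:gap}.
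\item We show that the architecture of \citet{jiao} has no such bias once the Lipschitz constraint on the encoder is dropped (Proposition~\ref{prop:hardmax}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} describes the model and defines the bias. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds. Section~\ref{sec:end} combines them into a statement about the whole pipeline. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.}
We fix integers $1\le d<D$ and put
\begin{align*}
\Omega=[0,1]^D,\qquad k=\lceil d/2\rceil,\qquad \alpha(q)=\frac{k+2/q}{k+2}\quad(q>1).
\end{align*}
We write $\|\cdot\|$ for the Euclidean norm, $Q(x,r)$ for the cube $x+[-r,r]^D$, $|A|$ for Lebesgue measure, $\#S$ for cardinality, and $[N]$ for $\{1,\dots,N\}$. The push-forward of $\gamma$ by $f$ is $f_\#\gamma$. Constants, including those in $\lesssim$ and $\mathcal O$, depend only on $d$, $D$ and the number $\kappa$ below. The symbols $\Ot$ and $\widetilde\Theta$ also hide a power of the logarithm of the small parameter, which is $\eta$ unless we say otherwise.

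\subsection{Transformer networks}
We use the architecture of \citet{jiao}. The input is cut into $l$ tokens, each token is given a one-hot position vector, and the result is embedded affinely. Attention layers then alternate with token-wise ReLU layers, both with skip connections. The output is an affine function of the first token. An attention head adds to the token $z_i$ the vector
\begin{align}\label{eq:head}
\sum_{j=1}^l s_{ji}\,\sigma_H(s_{1i},\dots,s_{li})_j\,W_OW_Vz_j,\qquad s_{ji}=\langle W_Kz_j,W_Qz_i\rangle,
\end{align}
where the hardmax $\sigma_H$ is the uniform probability vector on the maximal entries. A \emph{Lipschitz transformer} is a network of this form that computes a Lipschitz function on the unit cube. Inputs outside the cube are first projected onto it.

\subsection{Pre-training}
An autoencoder is a pair of Borel maps $E:\Omega\to\R^d$ and $G:\R^d\to\R^D$. Its reconstruction loss under the pre-training distribution $\pre$ is
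\begin{align*}
\mathcal R(E,G)=\int_\Omega\|G(E(x))-x\|^2\,\mathrm d\pre(x).
\end{align*}

\begin{assumption}[Lossy compression]\label{ass:density}
The distribution $\pre$ has a density on $\Omega$ with values in $[1/\kappa,\kappa]$.
\end{assumption}

\begin{remark}
\citet{jiao} assume that a $C^1$ pair minimizes $\mathcal R$ among all measurable pairs. That minimum is always zero, because $\Omega$ admits a Borel injection into $[0,1]$. Their assumption therefore confines $\pre$ to a set of dimension at most $d$, and our results do not contradict their theorem. Their derivation of \eqref{eq:linear} applies to every Lipschitz pair, including under Assumption~\ref{ass:density}.
\end{remark}

\subsection{Flow matching}
A target is any probability measure $\gamma$ on $\Omega$. The latent model is trained on $n$ encoded samples from $\gamma$ and generates a distribution $\widehat\pi_n$ on $\R^d$. The output of the pipeline is $\widehat\gamma_n=G_\#\widehat\pi_n$. We need only one property of the latent model.

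\begin{assumption}[Latent consistency]\label{ass:consistent}
Whenever $E$ takes values in $[0,1]^d$, we have $\Ex\,W_2(\widehat\pi_n,E_\#\gamma)\to0$ as $n\to\infty$.
\end{assumption}

This is the conclusion of \citet[Section 4]{jiao} for flow matching with early stopping and Euler sampling. The error that remains in the limit is the following quantity.

\begin{definition}[Bias]
The bias of $(E,G)$ at $\gamma$ and its worst-case bias under shift $\eta$ are
\begin{align*}
\bias(E,G;\gamma)=W_2\bigl((G\circ E)_\#\gamma,\gamma\bigr),\qquad
\bias_\eta(E,G)=\sup_{W_2(\gamma,\pre)\le\eta}\bias(E,G;\gamma).
\end{align*}
\end{definition}

\section{Lower Bound}\label{sec:lower}
The autoencoder in the next theorem may be designed with full knowledge of $\pre$ and $\eta$. It need not have small reconstruction loss.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:density}, there are constants $c,\eta_0>0$ with the following property. For every $0<\eta\le\eta_0$, every continuous $E:\Omega\to\R^d$ and every Borel $G:\R^d\to\R^D$,
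\begin{align*}
\bias_\eta(E,G)\ge c\,\eta^{\alpha(D/d)}.
\end{align*}
\end{theorem}

Appendix~\ref{app:lower} contains the proof. Write $\eta=t^{k/2+1}$, which is the cost of moving mass $t^k$ over a distance $t$. We divide the output cube into about $t^{-d}$ cells. An average of the van Kampen--Flores theorem over random simplices shows that such a move can overfill a family of these cells. The excess must then travel a distance $t^{d/D}$, and $t^{k/2}\,t^{d/D}=\eta^{\alpha(D/d)}$.

\begin{remark}
A latent model that ignores the target and generates $E_\#\pre$ has error at most $\sqrt{\mathcal R}+\eta$. For a continuous autoencoder with $\mathcal R\le\eta^2$, refitting the flow can therefore multiply the error by a factor of order $\eta^{\alpha(D/d)-1}$ or more. The bias of a continuous autoencoder is continuous in $\gamma$, so the unfavorable target can be given a smooth positive density.
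\end{remark}

The head \eqref{eq:head} is discontinuous where two tokens with different values tie at a nonzero maximal score. This is enough to escape Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:hardmax}
Suppose the input is cut into $l\ge2$ tokens, and let $K\ge2$ be an integer. There are a transformer encoder $E:\Omega\to[0,1]^d$, with two attention layers of at most $DK$ heads, and a Lipschitz transformer decoder $G$ such that $\bias(E,G;\gamma)\le\sqrt D/K$ for every target $\gamma$.
\end{proposition}

We give the networks in Appendix~\ref{app:networks}. Thus the Lipschitz constraint on the encoder, which is what makes \eqref{eq:linear} available, also rules out the encoders that are immune to domain shift.

\section{Upper Bound}\label{sec:upper}
Put
\begin{align*}
q=\lceil D/d\rceil,\qquad
\alpha_*=\begin{cases}\alpha(q)&\text{if }d\ne3,\\[2pt] \frac12+\frac1{3q}&\text{if }d=3.\end{cases}
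\end{align*}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:density}, for all $\eta,\varepsilon\in(0,1/2)$ there are Lipschitz maps $E:\Omega\to[0,1]^d$ and $G:\R^d\to\R^D$ such that $\mathcal R(E,G)\le\varepsilon$ and, for every target $\gamma$,
\begin{align*}
\bias(E,G;\gamma)=\Ot\bigl(\eta^{\alpha_*}+\eta^{\alpha_*-1}\,W_2(\gamma,\pre)\bigr).
\end{align*}
The hidden factors do not depend on $\varepsilon$ or $\gamma$. The maps depend on $\pre$ only through $\kappa$.
\end{theorem}

The construction and its analysis occupy Appendix~\ref{app:upper}. Each latent coordinate records the position of the whole input along a space-filling order of a dyadic grid. Being continuous, the coordinate is unreliable near the walls of its grid. We place the $d$ grids in general position. The median of the $d$ reported positions is then wrong only near an intersection of $k$ walls.

Near such an intersection, however, a small shift can steer the median and concentrate the output. To prevent this, the decoder assigns a block of output coordinates to each latent coordinate and follows three rules.
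\begin{enumerate}
\item Each latent coordinate decides the leading digits of its own block, even if the majority disagrees with it. A reliable minority thus keeps the output spread out.
\item The remaining digits come from the median. An unreliable minority thus has few outputs to choose from.
\item If $d\ge3$, a latent coordinate is overruled when all the others agree against it.
\end{enumerate}

\begin{remark}
Majority voting among displaced grids goes back to \citet{kolmogorov} and \citet{ostrand}, and \citet{lu} use medians to remove transition regions of neural networks. Limiting the influence of faulty parties on a jointly sampled point is the subject of collective sampling and of seedless condensers \citep{ggl,cgr}. That analogy suggested the first rule and the overfilling argument, although we use no result from those works.
\end{remark}

\begin{corollary}\label{cor:transformer}
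In Theorem~\ref{thm:upper}, the maps $E$ and $G$ can be taken to be Lipschitz transformers with $\mathcal O(\log\frac1{\eta\varepsilon})$ layers and $(\eta\varepsilon)^{-\mathcal O(1)}$ nonzero parameters.
\end{corollary}

Appendix~\ref{app:networks} derives this from the approximation theorem of \citet{jiao}.

\section{End-to-end Error}\label{sec:end}
Call an autoencoder \emph{admissible} if $E:\Omega\to[0,1]^d$ is continuous and $G:\R^d\to\R^D$ is Lipschitz.

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{ass:density} and~\ref{ass:consistent} hold. Let $D/d$ be an integer, let $d\neq3$, and put $\alpha=\alpha(D/d)$.
\begin{enumerate}
\item[(i)] As $\eta\to0$,
\begin{align*}
\inf_{(E,G)\ \mathrm{admissible}}\ \sup_{W_2(\gamma,\pre)\le\eta}\ \lim_{n\to\infty}\Ex\,W_2(\widehat\gamma_n,\gamma)=\widetilde\Theta(\eta^{\alpha}).
\end{align*}
The same holds if the infimum is restricted to Lipschitz transformers whose reconstruction loss is below any prescribed positive level.
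\item[(ii)] Let $A(b)$ be the infimum of the numbers $A\ge0$ for which some admissible autoencoder satisfies
\begin{align*}
\lim_{n\to\infty}\Ex\,W_2(\widehat\gamma_n,\gamma)\le b+A\,W_2(\gamma,\pre)\quad\text{for every target }\gamma .
\end{align*}
Then $A(b)=\widetilde\Theta\bigl(b^{-\frac{2(D-d)}{kD+2d}}\bigr)$ as $b\to0$.
\end{enumerate}
Both lower bounds hold without logarithmic factors, and for all $d<D$.
\end{theorem}

The short proof is in Appendix~\ref{app:networks}.

\begin{remark}\label{rem:gap}
We do not determine the exponent in the remaining cases. If $d\ne3$ and $D/d$ is not an integer, our exponents $\alpha(\lceil D/d\rceil)$ and $\alpha(D/d)$ differ by less than $\frac{2}{k+2}(d/D)^2$. If $d=3$, they are $\frac12+\frac1{3\lceil D/3\rceil}$ and $\frac12+\frac3{2D}$.
\end{remark}

\begin{remark}
The number $D$ may be read as an intrinsic dimension. Let $\Phi$ be a bi-Lipschitz embedding of $\Omega$ in a larger cube, and let $\Psi$ be a Lipschitz extension of $\Phi^{-1}$ with values in $\Omega$. An autoencoder $(E',G')$ for $\Phi_\#\pre$ gives the autoencoder $(E'\circ\Phi,\Psi\circ G')$ for $\pre$. Conversely, $(E,G)$ gives $(E\circ\Psi,\Phi\circ G)$. Since $\Phi$ and $\Psi$ expand $W_2$ by bounded factors, the exponents for $\Phi_\#\pre$ are the same.
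\end{remark}

\section{Conclusion and Future Work}
With a lossy continuous encoder, the worst-case error of latent flow matching is not linear in the domain shift. For integer compression ratios and $d\ne3$ we found its exponent, together with transformer autoencoders that attain it.

Three questions remain open. The first is to close the gaps in Remark~\ref{rem:gap}. The case $d=3$ is special for our decoder, because two unreliable coordinates already suffice to overrule the third. The second is the dependence of the constants on $d$ and $D$, which we have not tracked. The third is whether a practical pre-training objective selects an optimal decoder. The reconstruction loss gives almost no weight to the thin regions in which the decoding rules matter.

\appendix

\section{Topological Obstruction}\label{app:lower}

\subsection{Collisions between neighborhoods of fibers}
We use the following form of the van Kampen--Flores theorem. Let $\Delta\subset\R^{d+3}$ be the standard simplex with $d+3$ vertices.

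\begin{lemma}[\citealp{bfz}, Theorem 6.6 of the arXiv version]\label{lem:vkf}
For every continuous $f:\Delta\to\R^d$, there are disjoint faces of $\Delta$, of dimensions $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$, whose images intersect.
\end{lemma}

We average this obstruction over random copies of $\Delta$, as is done in lower bounds for crossing numbers.

\begin{lemma}\label{lem:collision}
There is a constant $C_1$ such that the following holds. Let $E:\Omega\to\R^d$ be continuous, and let $P_1,\dots,P_N$ be a partition of $\Omega$ into unions of fibers of $E$. Let $0<t\le1$ and $U_j=\{x\in\Omega:\dist(x,P_j)<t\}$. Then every Borel set $B\subseteq\Omega$ satisfies
\begin{align*}
1\le C_1t^{-k}|B|+C_1t^{-d}\sum_{j=1}^N|U_j\setminus B|^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_{d+3}$ be independent and uniform on $\Omega$. For $a\in\Delta$ put $\xi(a)=\sum_ia_iX_i\in\Omega$. Some $a_i$ is at least $1/(d+3)$, so $\xi(a)$ has density at most $(d+3)^D$. If $a$ and $b$ lie in disjoint faces, then $\xi(a)$ and $\xi(b)$ are independent. Moreover $\|\xi(a)-\xi(a')\|\le\sqrt D\,\|a-a'\|_1$.

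In each face of dimension $e\in\{k,d-k\}$, fix a $t/(2\sqrt D)$-net for the $\ell^1$ norm with $\mathcal O(t^{-e})$ points. Apply Lemma~\ref{lem:vkf} to $E\circ\xi$. It gives points in disjoint faces of dimensions $k$ and $d-k$ whose images under $\xi$ lie in one fiber, and hence in one set $P_j$. The nearest net points $a,b$ in these faces satisfy $\xi(a),\xi(b)\in U_j$. So one of the following events always occurs.
\begin{itemize}
\item Some net point is mapped into $B$. There are $\mathcal O(t^{-k})$ net points, so this has probability $\mathcal O(t^{-k}|B|)$.
\item For some $j$, two net points in disjoint faces of dimensions $k$ and $d-k$ are both mapped into $U_j\setminus B$. There are $\mathcal O(t^{-d})$ such pairs. By independence, this has probability $\mathcal O(t^{-d}\sum_j|U_j\setminus B|^2)$.
\end{itemize}
The two probabilities sum to at least one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
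Projecting onto $\Omega$ does not increase the bias, so we may assume that $F=G\circ E$ takes values in $\Omega$. We may also assume $C_1\ge\kappa$. Set
\begin{align*}
t=\eta^{2/(k+2)},\qquad p=\frac{t^k}{4C_1},\qquad K=8\kappa^23^D,\qquad N=\bigl\lceil(2C_1K^2t^{-d})^{1/D}\bigr\rceil^D .
\end{align*}
Partition $\Omega$ into congruent cubes $Q_1,\dots,Q_N$. Let $P_j=F^{-1}(Q_j)$, and let $U_j$ be as in Lemma~\ref{lem:collision}.

\medskip\noindent$\bullet$ \textbf{Step 1: a family of cells that much mass can reach.}
Choose $S\subseteq[N]$ to maximize $|\bigcup_{j\in S}U_j|-K\,\#S/N$, and put $B=\bigcup_{j\in S}U_j$. Comparing $S$ with $\emptyset$ and with $S\cup\{j\}$ gives
\begin{align}\label{eq:maximal}
|B|\ge K\,\#S/N,\qquad |U_j\setminus B|\le K/N\quad\text{for all }j .
\end{align}
The second term in Lemma~\ref{lem:collision} is therefore at most $C_1t^{-d}K^2/N\le1/2$. Hence $|B|\ge2p$.

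\medskip\noindent$\bullet$ \textbf{Step 2: reduction to mass $p$.}
Partition $B$ into Borel sets $B_j\subseteq U_j$, $j\in S$. By \eqref{eq:maximal}, the sets with $|B_j|<K/(2N)$ have total measure at most $|B|/2$. The others thus have total measure at least $p$. Take a minimal subfamily $S'$ of them with total measure at least $p$. Since $k\le d$, we have $K/N\le2p$, and minimality gives
\begin{align*}
\#S'\le1+2pN/K\le4pN/K .
\end{align*}
Choose a Borel set $B'\subseteq\bigcup_{j\in S'}B_j$ with $|B'|=p$.

\medskip\noindent$\bullet$ \textbf{Step 3: the target.}
Fix a dense sequence in each $P_j$, $j\in S'$. Let $T$ send $x\in B'\cap B_j$ to the first point of this sequence at distance less than $t$ from $x$, and let $T$ fix all other points. The target $\gamma=T_\#\pre$ satisfies
\begin{align*}
W_2^2(\gamma,\pre)\le\kappa pt^2\le t^{k+2}=\eta^2 .
\end{align*}
The measure $F_\#\gamma$ gives mass at least $p/\kappa$ to $\bigcup_{j\in S'}Q_j$. The $N^{-1/D}$-neighborhood of this union has $\pre$-measure at most $\kappa3^D\#S'/N\le p/(2\kappa)$. Every coupling of $F_\#\gamma$ and $\pre$ therefore moves mass at least $p/(2\kappa)$ over a distance at least $N^{-1/D}$. Hence
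\begin{align*}
W_2(F_\#\gamma,\pre)\ge\sqrt{p/(2\kappa)}\;N^{-1/D}\gtrsim t^{k/2+d/D}=\eta^{\alpha(D/d)} .
\end{align*}
Finally, $\bias(E,G;\gamma)\ge W_2(F_\#\gamma,\pre)-\eta$. Since $\alpha(D/d)<1$, the theorem follows for small $\eta_0$.\qed

\section{Construction of the Autoencoder}\label{app:upper}
Recall that $q=\lceil D/d\rceil\ge2$. Put
\begin{align*}
\rho=\eta^{\frac{2}{q(k+2)}},\qquad\text{so that}\qquad \rho\,\eta^{\frac k{k+2}}=\rho^{1-q}\,\eta=\eta^{\alpha(q)} .
\end{align*}
Let $\delta=2^{-L}\le\eta$, with $L$ to be chosen at the end, and let $H=2^{DL}$. No constant below depends on $L$. We work with the latent cube $[1,H]^d$ and rescale it in the last step.

\subsection{Encoder}
Fix a $dD\times D$ matrix all of whose square submatrices are invertible, for example a Cauchy matrix. Cut it into $D\times D$ matrices $A_1,\dots,A_d$. Scale it so that each map $T_i(x)=A_ix+(\frac12,\dots,\frac12)$ sends $[-2,3]^D$ into $(0,1)^D$.

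A \emph{cell of level $\ell$ in grid $i$} is the preimage under $T_i$ of a half-open dyadic cube of side $2^{-\ell}$ in $[0,1)^D$. Choose $C_0\ge1$ so that these cells have $\ell^\infty$-diameter at most $C_02^{-\ell}$ and so that $2\|A_ix\|_\infty\le C_0\|x\|_\infty$ for all $x$ and $i$.

Number the cells of level $L$ in grid $i$ from $1$ to $H$ in depth-first order. The descendants of any cell then carry consecutive numbers. Let $E_i(y)$ be the average of the cell number over the cube $Q(y,\delta)$. The map $E=(E_1,\dots,E_d):\Omega\to[1,H]^d$ is $\mathcal O(H/\delta)$-Lipschitz.

For $x\in\Omega$ and $\delta\le s\le1$, let $\ell$ be the largest level in $\{0,\dots,L\}$ at which one cell of grid $i$ contains $Q(x,2s)$. Put $R_i(x,s)=2^{-\ell}$, and call this cell the \emph{safe cell}. With $R_i=R_i(x,s)$, we have three properties.
\begin{enumerate}
\item[(E1)] We have $4s\le C_0R_i$.
\item[(E2)] If $y\in\Omega$ and $\|y-x\|_\infty\le s$, then the cells numbered $\lfloor E_i(y)\rfloor$ and $\lceil E_i(y)\rceil$ lie in the safe cell.
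\item[(E3)] The point $x$ lies in the wall neighborhood
\begin{align*}
\Sigma_i(s,R_i)=\bigl\{x'\in\R^D:\dist\bigl((T_ix')_m,\tfrac12R_i\Z\bigr)\le C_0s\text{ for some }m\in[D]\bigr\}.
\end{align*}
\end{enumerate}
The first compares diameters. The second holds because $Q(y,\delta)\subseteq Q(x,2s)$ and the numbering is depth-first. The third follows from maximality if $\ell<L$, and from $\delta\le s$ if $\ell=L$.

\subsection{Decoder}
Partition $[D]$ into $d$ nonempty blocks of sizes $q_1,\dots,q_d\le q$, and let $o(m)\in[d]$ be the block that contains $m$. Fix $m$ and write $o=o(m)$. For $u\in\R^d$, let $\med(u)$ be the $k$-th smallest entry of $u$, and let
\begin{align*}
\own(u)=\begin{cases}u_o&\text{if }d\le2,\\ \max\bigl\{\min_{i\ne o}u_i,\ \min\{u_o,\max_{i\ne o}u_i\}\bigr\}&\text{if }d\ge3.\end{cases}
\end{align*}
For $d\ge3$ this is $u_o$ clipped to the range of the other entries. Both functions are $1$-Lipschitz for the $\ell^\infty$ norm.

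\medskip\noindent\textbf{Values at integer points.}
Let $\boldsymbol n\in[H]^d$ and $\ell\ge0$. For each $i$, take the cell of level $\min(\ell,L)$ in grid $i$ that contains the cell numbered $n_i$. Let $u^{(\ell)}_i$ be the $m$-th coordinate of its center. Then $u^{(0)}=0$ and $\|u^{(\ell)}-u^{(L)}\|_\infty\le C_02^{-\ell}$. Put
\begin{align*}
a=\med(u^{(L)}),\qquad w=\own(u^{(L)}).
\end{align*}
If $w=a$, set $V_m(\boldsymbol n)=a$. Otherwise let $\lambda$ be the least $\ell$ such that
\begin{align*}
|\own(u^{(\ell)})-\med(u^{(\ell)})|>4C_02^{-\ell},
\end{align*}
and set
\begin{align*}
V_m(\boldsymbol n)=h\lfloor w/h\rfloor+\dist(a,h\Z),\qquad h=\rho\,2^{-\lambda}.
\end{align*}
Here $1\le\lambda<\infty$. The defining inequality holds at level $\lambda$ and fails at level $\lambda-1$, so
\begin{align}\label{eq:lambda}
2C_02^{-\lambda}\le|w-a|\le12C_02^{-\lambda}.
\end{align}
In both cases we obtain
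\begin{align}\label{eq:round}
|V_m(\boldsymbol n)-w|\le\rho\,|w-a| .
\end{align}

\noindent\textbf{Interpolation.}
Let $\overline V_m$ be the piecewise multilinear interpolation of $V_m$ on $[1,H]^d$. Define
\begin{align*}
\phi_m(z)=\lfloor z\rfloor+\min\bigl\{1,\max\{0,\,D(z-\lfloor z\rfloor)-m+1\}\bigr\}.
\end{align*}
This function is $D$-Lipschitz, and $\lfloor z\rfloor\le\phi_m(z)\le\lceil z\rceil$. For each $z$, at most one $m$ has $\phi_m(z)\notin\Z$. Set
\begin{align*}
G^0_m(z)=\overline V_m\bigl(\phi_m(z_1),\dots,\phi_m(z_d)\bigr),\qquad G=\Pi\circ G^0,\qquad \Pi(x)_m=\dist(x_m,2\Z).
\end{align*}
The folding map $\Pi:\R^D\to\Omega$ is $1$-Lipschitz and fixes $\Omega$. The values $V_m(\boldsymbol n)$ are bounded, so $G$ is $\mathcal O(1)$-Lipschitz on $[1,H]^d$.

\subsection{Outputs reachable from a point}
Given positive numbers $R_1,\dots,R_d$, let $R_{(1)}\ge\dots\ge R_{(d)}$ be their decreasing rearrangement. Put
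\begin{align*}
(R^+,R^-)=\begin{cases}(R_{(1)},0)&\text{if }d\le2,\\ (R_{(2)},R_{(d-1)})&\text{if }d\ge3.\end{cases}
\end{align*}
In both cases $R^-\le R_{(k)}\le R^+$.

\begin{lemma}\label{lem:pointwise}
There is a constant $C_2$ such that the following holds. Let $x,y\in\Omega$ and $\delta\le s\le1$ satisfy $\|y-x\|_\infty\le s$. Put $R_i=R_i(x,s)$ and $v=G^0(E(y))$. Then:
\begin{enumerate}
\item[(a)] $\|v-x\|_\infty\le C_2R^+$.
\item[(b)] $|v_m-x_m|\le C_2(R_{o(m)}+R^-+\rho R_{(k)})$ for every $m$.
\item[(c)] Each coordinate $m$ can be assigned one of three types.
\begin{itemize}
\item Type 1: $|v_m-x_m|\le C_2R_{(k)}$.
\item Type 2: for some integer $\ell\ge0$ and some sign, $|v_m-x_m|\le C_22^{-\ell}$ and $\dist(x_m\pm v_m,\rho2^{-\ell}\Z)\le C_2R_{(k)}$.
\item Type 3: $|v_m-x_m|\le C_2R_{\iota(m)}$, where $\iota$ is an injection from the coordinates of type 3 into $[d]$.
\end{itemize}
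\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$ and put $I_m=\{i:\phi_m(E_i(y))\notin\Z\}$. The sets $I_1,\dots,I_D$ are pairwise disjoint. The value $v_m$ is a convex combination of the values $V_m(\boldsymbol n)$ over a set $\mathcal N_m$ of integer points. These points agree outside $I_m$, and they satisfy $n_i\in\{\lfloor E_i(y)\rfloor,\lceil E_i(y)\rceil\}$ for all $i$.

By (E2), each point of $\mathcal N_m$ has $|u_i^{(L)}-x_m|\le C_0R_i$. At most $k-1$ entries are thus farther than $C_0R_{(k)}$ from $x_m$. Since $d-k+1\ge k$,
\begin{align}\label{eq:median}
|a-x_m|\le C_0R_{(k)} .
\end{align}

\noindent$\bullet$ \textbf{Parts (a) and (b).}
We claim that
\begin{align}\label{eq:own}
|w-x_m|\le C_0\max\{R_o,R^-\}\qquad\text{and}\qquad|w-x_m|\le C_0R^+ .
\end{align}
This is clear for $d\le2$, so let $d\ge3$. The number $w$ lies between $u^{(L)}_o$ and $u^{(L)}_i$ for every $i\neq o$, and some $i\ne o$ has $R_i\le R_{(d-1)}$. This gives the first bound, and also the second if $R_o\le R_{(2)}$. If $R_o>R_{(2)}$, then every $i\neq o$ has $R_i\le R_{(2)}$. The second bound then follows because $w$ lies in the range of these entries. Parts (a) and (b) follow from \eqref{eq:round}, \eqref{eq:median} and \eqref{eq:own}.

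\medskip\noindent$\bullet$ \textbf{Part (c).}
Let $R=\max_{i\in I_m}R_i$, with $R=0$ if $I_m$ is empty. Suppose first that $|w-a|\le12C_0(R+R_{(k)})$ at every point of $\mathcal N_m$. Then $|v_m-x_m|\lesssim R+R_{(k)}$ by \eqref{eq:round} and \eqref{eq:median}. If $R\le R_{(k)}$, we assign type 1. Otherwise we assign type 3 and take $\iota(m)\in I_m$ with $R_{\iota(m)}=R$. The map $\iota$ is injective because the sets $I_m$ are disjoint.

Suppose now that $|w-a|>12C_0(R+R_{(k)})$ at some $\boldsymbol n\in\mathcal N_m$. Let $w$, $\lambda$ and $h$ be the values at this point. We show that they are the same at every point of $\mathcal N_m$.

By \eqref{eq:lambda}, $2^{-\lambda}>R+R_{(k)}$. For $i\in I_m$ and $\ell\le\lambda$, both choices of $n_i$ lie in the safe cell, so they have the same ancestor of level $\ell$. Thus $u^{(0)},\dots,u^{(\lambda)}$ are constant on $\mathcal N_m$, and so are $\lambda$ and $h$.

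By \eqref{eq:median}, $|w-x_m|>C_0R$. The entries of $u^{(L)}$ that vary over $\mathcal N_m$ stay within $C_0R$ of $x_m$. Hence each of the signs $\operatorname{sgn}(u^{(L)}_i-w)\in\{-1,0,1\}$ is constant on $\mathcal N_m$. The function $\own$ is built from maxima and minima, so these signs determine $\operatorname{sgn}(\own(u^{(L)})-w)$. Therefore $\own(u^{(L)})=w$ throughout $\mathcal N_m$.

Using \eqref{eq:median} again, all values of $V_m$ on $\mathcal N_m$ lie within $C_0R_{(k)}$ of the single number
\begin{align*}
h\lfloor w/h\rfloor+\dist(x_m,h\Z)\in\pm x_m+h\Z .
\end{align*}
So does $v_m$. Moreover $|v_m-x_m|\lesssim2^{-\lambda}$ by \eqref{eq:lambda}, \eqref{eq:round} and \eqref{eq:median}. We assign type 2 with $\ell=\lambda$.
\end{proof}

We say that $v\in\R^D$ is \emph{compatible} with $(x,s)$ if (a), (b) and (c) hold with $R_i=R_i(x,s)$. The point $v=x$ is always compatible.

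\subsection{Mass that can reach a cube}
Let $\overline R_j$ be the geometric mean of $R_{(1)},\dots,R_{(j)}$. Define
\begin{align}\label{eq:tau}
\tau=\max\bigl\{\rho^{1-q}s,\ \ \rho\overline R_k,\ \ s^{\theta}\,\overline R_{d-1}^{\,1-\theta}\bigr\},\qquad\theta=\frac{d-1}{qd},
\end{align}
where the third term is omitted if $d\le2$.

\begin{lemma}\label{lem:reach}
Fix $s\in[\eta,1]$, numbers $R_1,\dots,R_d$, a point $c\in\R^D$, and a radius $r$ with $\tau\le r\le R^+$. Let $\mathcal A$ be the set of $x\in\Omega$ such that $R_i(x,s)=R_i$ for all $i$ and some $v\in Q(c,r)$ is compatible with $(x,s)$. Then $|\mathcal A|=\Ot(\tau^2r^{D-2})$.
\end{lemma}

\begin{proof}
By (E3), $\mathcal A\subseteq\bigcap_i\Sigma_i(s,R_i)$. Since $\rho R_{(k)}\le\tau\le r$, part (b) shows that every $x\in\mathcal A$ satisfies
\begin{align}\label{eq:box}
|x_m-c_m|\lesssim\max\{R_{o(m)},R^-,r\}\quad\text{for all }m .
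\end{align}
In each case below we choose a set $J\subseteq[d]$ and one coordinate for each $i\in J$. We integrate these coordinates first. By Lemma~\ref{lem:walls}, they contribute a factor $\mathcal O(s^{\#J})$.

\medskip\noindent$\bullet$ \textbf{Case 1: $r\le R^-$.}
Here $d\ge3$. Let $J$ index the $d-1$ largest $R_i$, and choose one coordinate in each block $i\in J$. By \eqref{eq:box} and $r\le R^-\le\overline R_{d-1}$,
\begin{align*}
|\mathcal A|\lesssim r^D\Bigl(\frac{R^-}r\Bigr)^{q}\prod_{i\in J}\frac sr\Bigl(\frac{R_i}r\Bigr)^{q-1}
\le r^D\,\frac{s^{d-1}\,\overline R_{d-1}^{\,qd-d+1}}{r^{qd}}\le r^D\Bigl(\frac\tau r\Bigr)^{qd}.
\end{align*}

\noindent$\bullet$ \textbf{Case 2: $R^-<r\le R_{(k)}$.}
Let $J=\{i:R_i\ge r\}$ and $j=\#J\ge k$. Again choose one coordinate in each block $i\in J$. We have $\overline R_j\le\overline R_k$ and $s\overline R_k^{\,q-1}=(\rho^{1-q}s)(\rho\overline R_k)^{q-1}\le\tau^q$. Hence \eqref{eq:box} gives
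\begin{align*}
|\mathcal A|\lesssim r^D\prod_{i\in J}\frac sr\Bigl(\frac{R_i}r\Bigr)^{q-1}=r^D\Bigl(\frac{s\overline R_j^{\,q-1}}{r^q}\Bigr)^{j}\le r^D\Bigl(\frac\tau r\Bigr)^{qj}.
\end{align*}

\noindent$\bullet$ \textbf{Case 3: $R_{(k)}<r\le R^+$.}
Here $d\ge3$ and $R^+=R_{(2)}$. So $J=\{i:R_i\ge r\}$ has $j\ge2$ elements. Let $\mathcal C=\{m:o(m)\in J\}$, which has at most $qj$ elements. By \eqref{eq:box}, $|x_m-c_m|\lesssim r$ for $m\notin\mathcal C$.

For a large constant $C$, let $S_m$ be the union of $[c_m-Cr,c_m+Cr]$ and the sets
\begin{align*}
\bigl\{u\in\R:|u-c_m|\le C2^{-\ell},\ \dist(u\pm c_m,\rho2^{-\ell}\Z)\le Cr\bigr\},\qquad r\le2^{-\ell}\le1,
\end{align*}
with both signs. Each of these sets has length $\mathcal O(r/\rho)$. Since $r\ge s\ge\eta$, we get $|S_m|=\Ot(r/\rho)$.

Fix $x\in\mathcal A$ and a compatible $v\in Q(c,r)$. Let $\mathcal M$ be the set of $m\in\mathcal C$ of type 3 with $\iota(m)\in J$. By part (c), $x_m\in S_m$ for every $m\in\mathcal C\setminus\mathcal M$.

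Join $i\in J$ to $m\in\mathcal C$ if $|x_m-c_m|\le CR_i$. By \eqref{eq:box}, each $i\in J$ is joined to its whole block, so every maximum matching of this bipartite graph covers $J$. The pairs $(\iota(m),m)$ with $m\in\mathcal M$ form a matching. Enlarge it along augmenting paths to a maximum matching. This never uncovers a vertex. We obtain distinct coordinates $m_i\in\mathcal C$, $i\in J$, such that $|x_{m_i}-c_{m_i}|\le CR_i$ and such that $x_m\in S_m$ for every other $m\in\mathcal C$.

There are $\mathcal O(1)$ possible choices of $(m_i)_{i\in J}$. Summing over them,
\begin{align*}
|\mathcal A|=\Ot\Bigl(s^j\,(r/\rho)^{\#\mathcal C-j}\,r^{D-\#\mathcal C}\Bigr)=\Ot\Bigl(r^D\Bigl(\frac{\rho^{1-q}s}r\Bigr)^{j}\Bigr)=\Ot\Bigl(r^D\Bigl(\frac\tau r\Bigr)^{j}\Bigr).
\end{align*}
In all three cases $\tau/r\le1$ and its exponent is at least $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
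Fix a target $\gamma$ and put $\omega=\max\{\eta,W_2(\gamma,\pre)\}$. We show that the bias is $\Ot(\omega\eta^{\alpha_*-1})$. Like \citet{nwb}, we use the lower bound on the density to replace $W_2$ by a dual norm, which we estimate scale by scale.

\medskip\noindent$\bullet$ \textbf{Step 1: decomposition into classes.}
Let $(X,Y)$ be an optimal coupling of $\pre$ and $\gamma$. Let $s$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ that is at least $\max\{\eta,\|X-Y\|_\infty\}$. Then $\Ex s^2\le8\omega^2$. Put $R_i=R_i(X,s)$ and $v=G^0(E(Y))$. By Lemma~\ref{lem:pointwise}, $v$ is compatible with $(X,s)$.

A \emph{class} is the event that $(s,R_1,\dots,R_d)$ takes a given value. By (E1), there are $\mathcal O(\log^{d+1}(1/\eta))$ classes. On a class $\mathcal E$, the number $\tau$ in \eqref{eq:tau} is constant. We claim that $p=\mathbb P(\mathcal E)$ satisfies
\begin{align}\label{eq:cost}
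\sqrt p\,\tau\lesssim\omega\,\eta^{\alpha_*-1}.
\end{align}

First, $ps^2\le8\omega^2$. This bounds the contribution of the first term of \eqref{eq:tau} by $\mathcal O(\omega\rho^{1-q})=\mathcal O(\omega\eta^{\alpha(q)-1})$.

Second, let $J$ index the $j$ largest $R_i$. For each $i\in J$ choose a different coordinate, and cut its range $[0,1]$ into $1/R_i$ intervals of length $R_i$. Then (E3) and Lemma~\ref{lem:walls} give $p\lesssim(s/\overline R_j)^j$. Put $\zeta=s/\overline R_j$. For $0\le\vartheta\le1$, the two bounds on $p$ and $\overline R_j\le1$ give
\begin{align*}
\sqrt p\;s^\vartheta\,\overline R_j^{\,1-\vartheta}\lesssim\frac\omega\eta\min\bigl\{\eta\,\zeta^{\vartheta-1},\ \zeta^{j/2+\vartheta}\bigr\}\le\frac\omega\eta\,\eta^{\frac{j+2\vartheta}{j+2}} .
\end{align*}
The choice $(j,\vartheta)=(k,0)$ bounds the contribution of the second term of \eqref{eq:tau} by $\mathcal O(\omega\eta^{\alpha(q)-1})$. For $d\ge3$, the choice $(j,\vartheta)=(d-1,\theta)$ bounds that of the third term by $\mathcal O(\omega\eta^{\beta-1})$, where $\beta=(d-1+2\theta)/(d+1)$.

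If $d=3$, then $\beta=\frac12+\frac1{3q}=\alpha_*<\alpha(q)$. If $d\ge4$, put $e=qd-d\ge d$. Then
\begin{align*}
1-\beta=\frac{2(e+1)}{(d+1)qd},\qquad1-\alpha(q)=\frac{2e}{(k+2)qd}.
\end{align*}
Since $k+2\le d$, we have $(k+2)(e+1)\le de+d\le(d+1)e$, and so $\beta\ge\alpha(q)$. This proves \eqref{eq:cost}.

\medskip\noindent$\bullet$ \textbf{Step 2: smoothing.}
Let $U$ be uniform on $[-1,1]^D$ and independent of $(X,Y)$. Put $Z=X$ on the classes with $\tau>R^+$, and $Z=v+\tau U$ on the others. Part (a) of Lemma~\ref{lem:pointwise} shows that $\|Z-v\|\lesssim\tau$ on every class. Let $\nu$ be the law of $\Pi(Z)$. Since $\Pi(v)=G(E(Y))$, \eqref{eq:cost} gives
\begin{align}\label{eq:smoothing}
W_2\bigl((G\circ E)_\#\gamma,\nu\bigr)=\Ot(\omega\eta^{\alpha_*-1}).
\end{align}

\noindent$\bullet$ \textbf{Step 3: the dual estimate.}
Let $f\in C^1(\R^D)$ satisfy $\int\|\nabla f\|^2\,\mathrm d\pre\le1$, and put $g=f\circ\Pi$. By Assumption~\ref{ass:density}, $\int\|\nabla g\|^2\lesssim1$ over any cube of side $\mathcal O(1)$. All points used below lie in one such cube. Let $g_r(c)$ be the average of $g$ over $Q(c,r)$. Then
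\begin{align}\label{eq:dual}
\int f\,\mathrm d(\nu-\pre)=\sum_{\mathcal E:\ \tau\le R^+}\Ex\bigl[\mathbf 1_{\mathcal E}\,(g_\tau(v)-g(X))\bigr].
\end{align}
Fix a class in this sum. Choose radii $\tau=r_0\le r_1\le\dots\le r_M=R^+$ with $r_i\le2r_{i-1}$ and $M=\mathcal O(\log(1/\eta))$. Put
\begin{align*}
\Gamma_r(c)^2=r^{-D}\int_{Q(c,(C_2+1)r)}\|\nabla g\|^2 .
\end{align*}
The Poincar\'e inequality on cubes gives $|g_{r_{i-1}}(c)-g_{r_i}(c)|\lesssim r_i\Gamma_{r_i}(c)$. With part (a) of Lemma~\ref{lem:pointwise}, it also gives $|g_{R^+}(v)-g_{R^+}(X)|\lesssim R^+\Gamma_{R^+}(X)$. Hence, on $\mathcal E$,
\begin{align}\label{eq:chain}
|g_\tau(v)-g(X)|\lesssim|g_\tau(X)-g(X)|+\sum_{i=0}^Mr_i\bigl(\Gamma_{r_i}(v)+\Gamma_{r_i}(X)\bigr).
\end{align}
Let $\xi$ be $v$ or $X$, and let $\tau\le r\le R^+$. The point $\xi$ is compatible with $(X,s)$, and a cube of radius $(C_2+1)r$ is covered by $\mathcal O(1)$ cubes of radius $r$. By Fubini's theorem and Lemma~\ref{lem:reach},
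\begin{align*}
\Ex\bigl[\mathbf 1_{\mathcal E}\,r^2\Gamma_r(\xi)^2\bigr]
=r^{2-D}\int\|\nabla g(c)\|^2\,\mathbb P\bigl(\mathcal E,\ \xi\in Q(c,(C_2+1)r)\bigr)\,\mathrm dc=\Ot(\tau^2).
\end{align*}
Integrating $\nabla g$ along segments gives $\|g_\tau-g\|_{L^2(\Omega)}\lesssim\tau$. By \eqref{eq:chain} and the Cauchy--Schwarz inequality, the class thus contributes $\Ot(\sqrt p\,\tau)$ to \eqref{eq:dual} in absolute value. Summing over the classes and using \eqref{eq:cost} and Lemma~\ref{lem:peyre}, we obtain $W_2(\nu,\pre)=\Ot(\omega\eta^{\alpha_*-1})$. Together with \eqref{eq:smoothing} and $W_2(\pre,\gamma)\le\omega$, this is the required bound on the bias.

\medskip\noindent$\bullet$ \textbf{Step 4: reconstruction loss and rescaling.}
Lemma~\ref{lem:pointwise} with $y=x$ and $s=\delta$ gives $\|G(E(x))-x\|\lesssim\max_iR_i(x,\delta)$. By (E3) and Lemma~\ref{lem:walls}, the set where $R_i(x,\delta)=2^{-\ell}$ has measure $\mathcal O(2^\ell\delta)$. Therefore
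\begin{align*}
\mathcal R(E,G)\lesssim\sum_{\ell\ge0}4^{-\ell}\,2^\ell\delta\lesssim\delta .
\end{align*}
Choose $\delta=2^{-L}$ of order $\min\{\eta,\varepsilon\}$, small enough that $\delta\le\min\{\eta,\varepsilon/2\}$ and $\mathcal R(E,G)\le\varepsilon/4$. Finally, rescale the latent cube to $[\frac14,\frac34]^d$, and extend $G$ to $\R^d$ by projecting onto this cube. The composition $G\circ E$ is unchanged, and
\begin{align}\label{eq:lip}
\Lip(E)\lesssim\delta^{-1},\qquad\Lip(G)\lesssim\delta^{-D}.
\end{align}
This proves the theorem.\qed

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:walls}
Let $J\subseteq[d]$ be nonempty. For $i\in J$, let $s\lesssim R_i$, let $m_i\in[D]$ be distinct, and let $\mathcal I_i$ be an interval of length $\mathcal O(R_i)$. Fix all coordinates of $x$ other than the $x_{m_i}$. Then the set of $(x_{m_i})_{i\in J}\in\prod_i\mathcal I_i$ for which $x\in\bigcap_{i\in J}\Sigma_i(s,R_i)$ has measure $\mathcal O(s^{\#J})$.
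\end{lemma}

\begin{proof}
Relabel so that $J=[j]$ and $R_1\ge\dots\ge R_j$. For each $i$, fix the coordinate of $T_ix$ that witnesses $x\in\Sigma_i(s,R_i)$. There are $D^j$ such choices. With $y=(x_{m_1},\dots,x_{m_j})$, the conditions become
\begin{align*}
\|My+b-\zeta\|_\infty\le C_0s\quad\text{for some }\zeta\in\prod_{i=1}^j\tfrac12R_i\Z .
\end{align*}
Here $b$ is a fixed vector, and $M$ is a square submatrix of our fixed matrix, up to the order of its rows and columns. Since $M$ is invertible, each $\zeta$ accounts for measure $\mathcal O(s^j)$. It remains to show that only $\mathcal O(1)$ vectors $\zeta$ occur.

Take two solutions $(y,\zeta)$ and $(y',\zeta')$ such that $\zeta$ and $\zeta'$ agree in their first $i-1$ entries. The entries $i,\dots,j$ of $y-y'$ are $\mathcal O(R_i)$. The first $i-1$ entries of $M(y-y')$ are $\mathcal O(s)=\mathcal O(R_i)$. The leading block of $M$ of size $i-1$ is invertible, so all entries of $y-y'$ are $\mathcal O(R_i)$. Hence $|\zeta_i-\zeta'_i|\lesssim R_i$. Each entry of $\zeta$ thus has $\mathcal O(1)$ possible values, given the preceding entries.
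\end{proof}

\begin{lemma}[\citealp{peyre}, Theorem 1]\label{lem:peyre}
For probability measures $\mu,\nu$ on $\Omega$,
\begin{align*}
W_2(\mu,\nu)\le2\sup\Bigl\{\Bigl|\int f\,\mathrm d(\nu-\mu)\Bigr|:\ f\in C^1(\R^D),\ \int\|\nabla f\|^2\,\mathrm d\mu\le1\Bigr\}.
\end{align*}
\end{lemma}

\section{Transformer Realization and End-to-end Error}\label{app:networks}

\begin{proof}[Proof of Proposition~\ref{prop:hardmax}]
Let every embedded token carry its patch, its position vector, the constant $1$, and registers set to zero. All heads have scalar keys and values, and their query is the indicator of the first token. By \eqref{eq:head}, attention then changes only the first token. Each layer has one head for each pair $(m,a)\in[D]\times[K-1]$.

Suppose that $x_m$ is entry $b$ of patch $j_0$. In the first layer, the key of token $j$ is entry $b$ of its patch, minus $a/K$, minus $2\cdot\mathbf 1\{j\ne j_0\}$. Every value is $1$. The unique maximal score is at $j_0$, so the head writes $\xi=x_m-a/K$ into a register of the first token. The first feedforward layer is the identity.

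In the second layer, the key of a token is $1$ plus the content of this register, and the value of token $j$ is $\mathbf 1\{j\ne1\}$. The scores are $(1+\xi,1,\dots,1)$. The head writes into a new register the number $0$ if $\xi>0$, the number $1-1/l$ if $\xi=0$, and the number $1$ if $\xi<0$. The feedforward layer applies $u\mapsto\max\{1-2u,0\}$ and obtains $\mathbf 1\{x_m>a/K\}$ exactly. The output layer computes
\begin{align*}
E_1(x)=K^{-D}\sum_{m=1}^DK^{m-1}\sum_{a=1}^{K-1}\mathbf 1\{x_m>a/K\},\qquad E_2=\dots=E_d=0 .
\end{align*}
The number $E_1(x)\in[0,1)$ identifies a cube of side $1/K$ that contains $x$. One feedforward layer computes a piecewise linear function of the first latent coordinate that sends each of the $K^D$ codes to the center of its cube. With this decoder, $\|G(E(x))-x\|\le\sqrt D/K$ for all $x\in\Omega$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transformer}]
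We use the following result of \citet[Section 3]{jiao}. A function on $[0,1]^N$ with $C^1$ norm at most $K$ is uniformly within $\zeta$ of a Lipschitz transformer with $\mathcal O(\log(K/\zeta))$ layers and $\mathcal O((K/\zeta)^N\log(K/\zeta))$ nonzero parameters. By mollification, the same holds for $K$-Lipschitz functions bounded by $K$.

Apply this to the maps in \eqref{eq:lip}, with $\zeta$ a small constant multiple of $\delta^{D+1}$. The new encoder takes values in $[0,1]^d$, and the composition changes by at most $\delta$ in the uniform norm. So the bias and $\sqrt{\mathcal R}$ each change by at most $\delta$. Since $\delta\le\min\{\eta,\varepsilon/2\}$ and the original loss is at most $\varepsilon/4$, both conclusions persist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For an admissible autoencoder, the triangle inequality gives
\begin{align*}
\bigl|W_2(\widehat\gamma_n,\gamma)-\bias(E,G;\gamma)\bigr|\le\Lip(G)\,W_2(\widehat\pi_n,E_\#\gamma).
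\end{align*}
By Assumption~\ref{ass:consistent}, $\Ex\,W_2(\widehat\gamma_n,\gamma)\to\bias(E,G;\gamma)$. Under the conditions of the theorem we have $\alpha_*=\alpha$. Part (i) thus follows from Theorem~\ref{thm:lower} and Corollary~\ref{cor:transformer}.

For part (ii), note that $1/\alpha-1=2(D-d)/(kD+2d)$. Suppose that $(b,A)$ is attainable. Theorem~\ref{thm:lower} with $\eta=(2b/c)^{1/\alpha}$ gives $2b\le b+A\eta$, so $A\gtrsim b^{1-1/\alpha}$. Conversely, let $C\log^C(1/\eta)$ bound the factor hidden in Theorem~\ref{thm:upper}. For small $b$, choose a small $\eta$ with $C\log^C(1/\eta)\,\eta^\alpha=b$. That theorem then gives $A(b)\le b/\eta$, which is $b^{1-1/\alpha}$ up to a power of $\log(1/b)$.
\end{proof}

\end{document}
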